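# A short proof of the mixed-oracle complexity bound for min-min problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a smooth convex function of two groups of variables. Gradients are available in the outer group, and derivatives of higher order in the inner group. Ostroukhov (2022) bounded the complexity of this problem by running an accelerated tensor method inside a fast gradient method with an inexact oracle.

We derive this bound from one telescoping inequality, for both unconstrained and compact inner domains. The inner problem is never solved. The inner variable moves within a set so small that a fixed quadratic penalty absorbs the Taylor remainder. If the third derivative is Lipschitz, the penalized Hessian varies by at most a factor of two on this set, which gives the second-order ("superfast") version. The proof imports no convergence theorem for an optimization method, and its estimate is somewhat better than the original one.

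**Keywords:** min-min problems, mixed oracle, tensor methods, superfast methods, strong convexity.

## Introduction

A min-min problem has the form

$$
\min_{x\in Q_x} f(x),\qquad f(x):=\min_{y\in Q_y}F(x,y), \tag{1}
$$

where $Q_x\subset\mathbb R^m$ and $Q_y\subseteq\mathbb R^n$ are convex and $F$ is jointly convex. Gladin et al. [2, 3] treated the two groups of variables with different oracles. An approximate solution of the inner problem gives an inexact gradient of $f$, which is passed to an outer method.

Ostroukhov [1] used derivatives of higher order for the inner problem. Let $L$ be the Lipschitz constant of $\nabla F$, and $L_p$ that of the $p$-th derivative in $y$. Let $\mu_x,\mu_y$ be the strong convexity constants of the outer and inner problems, and let $R_y$ bound the initial distance to the solution in $y$. The main result [1, Theorems 10 and 11] is the complexity bound

$$
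\tilde O\big(\sqrt\kappa\,(1+\chi)\big),\qquad 
\kappa:=\frac L{\mu_x},\quad \chi:=\Big(\frac{L_pR_y^{p-1}}{\mu_y}\Big)^{\frac1{p+1}} . \tag{2}
$$

Here $\tilde O$ hides logarithms, and the summand $1$ is implicit in [1]. The result covers two cases:

- $Q_y=\mathbb R^n$ and $p=3$, using only gradients and Hessians in $y$;
- $Q_y$ compact and $p\ge2$, using derivatives in $y$ up to order $p$.

The proof in [1] rests on four imported results. They are the analysis of Nesterov's superfast method [4], that of the bi-level proximal method [5], an inexact oracle for $f$, and the accumulation of errors in the fast gradient method [6]. Three restart arguments and two conversions of inner accuracy into oracle error join them together. Recent work offers other inner solvers: Doikov [7] gives a short analysis for $p=2$, and Dorn [8] gives an optimal second-order method for $p=3$. Substituting either would leave the nested structure and its error analysis in place.

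We prove (2) in both cases with a single accelerated loop. Per halving of the error, it makes

$$
O\big(\sqrt\kappa+\kappa^{\frac1{p+1}}\chi\big)
$$

iterations. Thus we prove the complexity assertion of [1], with the same oracles, by a simpler method. We do not reanalyse the particular subroutines named there. As in the proof in [1], $\mu_x$ is the strong convexity constant of the outer objective $f$. Strong convexity of each $F(\cdot,y)$ alone would make the assertion false (Remark 1).

The idea is as follows. An accelerated method with averaging weight $1/N$ chooses its next $y$ from a set of diameter $2R_y/N$. On this set, a quadratic penalty with coefficient $\lambda\ge L_p(2R_y/N)^{p-1}$ dominates the Taylor remainder. Halving the error in $O(N)$ steps permits $\lambda$ of order $\mu_yN^2/\kappa$. Comparing the two requirements gives the exponent $1/(p+1)$.

Most ingredients are known. The closest algorithm is the Block Accelerated Method of Kovalev, Gasnikov and Malinovsky [9], a first-order method for unconstrained problems. From it we take the order of the block updates and the relative-error test, which is of Monteiro–Svaiter type [10]. The averaging is that of the method of similar triangles [11], and restarting under quadratic growth is standard [12]. Taylor models on contracted sets are due to Doikov and Nesterov [13]. For $p=2$, acceleration with a quadratic penalty governed by a distance bound appears in [14, 7], and fixed penalties within halving phases appear in [8]. The reflection argument in Proposition 1 is Nesterov's [4] (see also [8]), and the use of one Hessian on a ball where the Hessian is stable follows [15]. Our contribution is to combine these with the growth estimate of Proposition 4 so that neither an accelerated inner solver nor an inexact oracle is needed.

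The next section defines the condition required of a step in $y$. We then give two ways to meet it and describe the accelerated loop. The main theorem and a comparison with the fast gradient method come last.

## Notation and definitions

Vector norms are Euclidean, and derivatives carry the induced norms. For $B\succ0$ put $\|s\|_B^2=\langle Bs,s\rangle$. The projection onto a closed convex set $C$ is $\pi_C$. Complexity means the number of evaluations of derivatives of $F$. As in [1], explicitly given convex auxiliary problems are solved exactly.

A function $h$ is *$L_p$-smooth* if $\nabla^ph$ is $L_p$-Lipschitz. Its Taylor polynomial $\Omega_{\bar y,p}$ of degree $p$ at $\bar y$ then satisfies

$$
\|\nabla^jh(s)-\nabla^j\Omega_{\bar y,p}(s)\|\le\frac{L_p}{(p+1-j)!}\,\|s-\bar y\|^{p+1-j},\qquad j=1,2. \tag{3}
$$

**Definition 1.** Let $S$ be convex and compact, let $\bar y\in S$ and $\lambda>0$, and put

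$$
\varphi(s):=h(s)+\frac\lambda2\|s-\bar y\|^2 .
$$

A point $y^+$ is *admissible* for $(h,S,\bar y,\lambda)$ if it minimizes over $S$ some differentiable function $q$ with

$$
\|\nabla\varphi(y^+)-\nabla q(y^+)\|\le\lambda\|y^+-\bar y\| .
$$

We need only one consequence of this definition:

$$
\langle\nabla h(y^+),y^+-s\rangle\le\frac\lambda2\|s-\bar y\|^2\qquad\text{for all }s\in S. \tag{4}
$$

To see it, put $a=y^+-\bar y$ and $b=y^+-s$. Optimality gives $\langle\nabla q(y^+),b\rangle\le0$, so $\langle\nabla\varphi(y^+),b\rangle\le\lambda\|a\|\|b\|$. Hence

$$
\langle\nabla h(y^+),b\rangle\le\lambda\big(\|a\|\|b\|-\langle a,b\rangle\big)\le\frac\lambda2\|a-b\|^2 .
$$

## Algorithms used

In the first two subsections, $h$ is convex and $L_p$-smooth on $S$, and

$$
L_p(\operatorname{diam}S)^{p-1}\le\lambda . \tag{5}
$$

### Superfast step

Put $B=\nabla^2\varphi(\bar y)$ and $K=\|B\|/\lambda$. Consider gradient descent preconditioned by $B$:

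$$
s_0=\bar y,\qquad s_{j+1}=T(s_j),\qquad 
T(s):=\arg\min_{t\in S}\big\{\langle\nabla\varphi(s),t\rangle+\|t-s\|_B^2\big\}.
$$

**Proposition 1.** *Let $h$ be convex and $L_3$-smooth on $\mathbb R^n$, and let (5) hold with $p=3$. Then $y^+=s_{J+1}$ is admissible for $J=\lceil\log_{4/3}(5K^{3/2})\rceil$.*

*Proof.* Let $s,t\in S$. Expand the Hessians at $t$ and at $2s-t$ around $s$. The third derivatives cancel in the sum, so convexity, (3) and (5) give

$$
\nabla^2h(t)\preceq\nabla^2h(t)+\nabla^2h(2s-t)\preceq2\nabla^2h(s)+\lambda I .
$$

Adding $\lambda I$ yields $\nabla^2\varphi(t)\preceq2\nabla^2\varphi(s)$. In particular,

$$
\tfrac12B\preceq\nabla^2\varphi\preceq2B\quad\text{on }S. \tag{6}
$$

The map $T$ is $s\mapsto s-\frac12B^{-1}\nabla\varphi(s)$ followed by projection onto $S$ in the norm $\|\cdot\|_B$. The Jacobian of the first map is self-adjoint in the corresponding inner product, and by (6) its eigenvalues lie in $[0,\frac34]$. So $T$ is a $\frac34$-contraction of $S$ in this norm.

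Let $s_*$ be its fixed point and put $r=\|s_*-\bar y\|$. Since $\lambda I\preceq B\preceq K\lambda I$, for $j\ge J$ we have

$$
\|s_j-s_*\|\le\sqrt K\,(3/4)^j\,r\le\frac r{5K}.
$$

Hence $\|y^+-s_J\|\le\frac{2r}{5K}$ and $\|y^+-\bar y\|\ge\frac45r$.

The point $y^+$ minimizes $q(t)=\langle\nabla\varphi(s_J),t\rangle+\|t-s_J\|_B^2$ over $S$. The gradient of $q-\varphi$ vanishes at $s_J$, and $0\preceq\nabla^2(q-\varphi)\preceq2B$ on $S$ by (6). Therefore

$$
\|\nabla\varphi(y^+)-\nabla q(y^+)\|\le2K\lambda\cdot\frac{2r}{5K}\le\lambda\|y^+-\bar y\|.\qquad\square
$$

### Tensor step

If derivatives up to order $p$ are available, one step is enough.

**Proposition 2.** *Under (5), the polynomial $q(s)=\Omega_{\bar y,p}(s)+\frac\lambda2\|s-\bar y\|^2$ is convex on $S$, and any minimizer $y^+$ of $q$ over $S$ is admissible.*

*Proof.* By (3) and (5), we have $\nabla^2q\succeq\nabla^2h$ on $S$ and

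$$
\|\nabla\varphi(y^+)-\nabla q(y^+)\|\le L_p\|y^+-\bar y\|^p\le\lambda\|y^+-\bar y\|.\qquad\square
$$

### Fast gradient method with a mixed step

Let $Z=Q_x\times Y$, where both factors are convex and compact. Let $F$ be convex on $Z$ with $L$-Lipschitz gradient, and let $z^*=(x^*,y^*)$ minimize it over $Z$. Write $z=(x,y)$, $w=(u,v)$ and $\Delta(z)=F(z)-F(z^*)$.

> **Algorithm 1 (one stage).**
>
> **Input:** $z^0\in Z$, an integer $N\ge1$, and $\lambda>0$. Put $\theta=1/N$ and $w^0=z^0$.
>
> For $k=0,\dots,6N-1$, pass from $(z,w)=(z^k,w^k)$ to $(z^{k+1},w^{k+1})=(z^+,w^+)$ as follows.
>
> 1. Put $(\bar x,\bar y)=(1-\theta)z+\theta w$ and $S=(1-\theta)y+\theta Y$.
> 2. Find $y^+$ admissible for $(F(\bar x,\cdot),S,\bar y,\lambda)$.
> 3. Compute $(g_x,g_y)=\nabla F(\bar x,y^+)$.
> 4. Put $u^+=\pi_{Q_x}\big(u-\frac{g_x}{\theta L}\big)$, $\;v^+=\pi_Y\big(v-\frac{g_y}{\theta\lambda}\big)$ and $x^+=(1-\theta)x+\theta u^+$.
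>
> **Output:** $\hat z=\frac1{6N}\sum_{k=0}^{6N-1}z^k$.

All these points are feasible by convexity, and $\bar y\in S\subseteq Y$. Define

$$
V(z,z'):=\frac{\theta^2}2\big(L\|x-x'\|^2+\lambda\|y-y'\|^2\big).
$$

**Proposition 3.** *The output of Algorithm 1 satisfies $\Delta(\hat z)\le\frac16\big(\Delta(z^0)+V(z^0,z^*)\big)$.*

*Proof.* Let $\ell$ be the linearization of $F$ at $(\bar x,y^+)$, so that $\ell\le F$ on $Z$. Put $s=(1-\theta)y+\theta v^+\in S$. Then

$$
(x^+,s)=(1-\theta)z+\theta w^+=(\bar x,\bar y)+\theta(w^+-w).
$$

Using first the Lipschitz continuity of the gradient and then (4), we get

$$
\begin{aligned}
F(z^+)&\le\ell(x^+,y^+)+\tfrac L2\|x^+-\bar x\|^2\\
&\le\ell(x^+,s)+\tfrac L2\|x^+-\bar x\|^2+\tfrac\lambda2\|s-\bar y\|^2\\
&=(1-\theta)\ell(z)+\theta\ell(w^+)+V(w^+,w).
\end{aligned}
$$

By step 4, $w^+$ minimizes the quadratic $\theta\ell+V(\cdot,w)$ over $Z$. Expanding this quadratic at $w^+$ gives

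$$
\theta\ell(w^+)+V(w^+,w)\le\theta\ell(z^*)+V(w,z^*)-V(w^+,z^*).
$$

Since $\ell\le F$, the last two displays imply

$$
\Delta(z^+)+V(w^+,z^*)\le(1-\theta)\Delta(z)+V(w,z^*).
$$

Summing over $k$ gives $\theta\sum_{k=0}^{6N-1}\Delta(z^k)\le\Delta(z^0)+V(z^0,z^*)$. Jensen's inequality finishes the proof. $\square$

## Results

We return to problem (1) under the following assumptions.

1. $Q_x$ is convex and compact, and $Q_y$ is either $\mathbb R^n$ or convex and compact.
2. $F$ is jointly convex on $Q_x\times Q_y$, and $\nabla F$ is $L$-Lipschitz there.
3. The outer objective $f$ is $\mu_x$-strongly convex, with $0<\mu_x\le L$.
4. Each $F(x,\cdot)$ is $\mu_y$-strongly convex, has an $L_y$-Lipschitz gradient, and is $L_p$-smooth, where $p\ge2$.

Let $z^*=(x^*,y^*)$ be the solution, and keep the notation $\Delta=F-F(z^*)$. We are given a feasible point $z_0=(x_0,y_0)$ and bounds $R_x\ge\|x_0-x^*\|$ and $R_y\ge\|y_0-y^*\|$. A distance bound is also an input in [1, Algorithm 3]. We need no bound on the inner minimizers at points $x\ne x^*$.

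### Growth of the objective

**Proposition 4.** *Put $\nu=\mu_y/(4\kappa)$. Every $z\in Q_x\times Q_y$ satisfies*

$$
\frac{\mu_x}2\|x-x^*\|^2\le\Delta(z),\qquad\frac\nu2\|y-y^*\|^2\le\Delta(z).
$$

*Proof.* The first inequality follows from $\Delta(z)\ge f(x)-f(x^*)$ and Assumption 3.

For the second, put $G(z)=\Delta(z)-\langle\nabla F(z^*),z-z^*\rangle$. Convexity and the optimality of $z^*$ give $0\le G\le\Delta$. Also $G(x,y^*)\le\frac L2\|x-x^*\|^2\le\kappa\Delta(z)$. Since $G(x,\cdot)$ is $\mu_y$-strongly convex,

$$
\frac{\mu_y}8\|y-y^*\|^2\le\frac{G(x,y)+G(x,y^*)}2-G\Big(x,\frac{y+y^*}2\Big)\le\frac{1+\kappa}2\,\Delta(z)\le\kappa\Delta(z).\qquad\square
$$

### Complexity of the mixed oracle

Let $Y=\{y\in Q_y:\|y-y_0\|\le R_y\}$ and $Z=Q_x\times Y$, so that $z^*\in Z$. With $\kappa$ and $\chi$ from (2), and a target accuracy $\varepsilon>0$, put

$$
N=\Big\lceil\sqrt\kappa+2\kappa^{\frac1{p+1}}\chi\Big\rceil,\qquad
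\lambda=\nu N^2,\qquad
M=\Big\lceil\log_2\Big(1+\frac{L(R_x^2+R_y^2)}{2\varepsilon}\Big)\Big\rceil .
$$

The method makes one gradient step $z_1=\pi_Z\big(z_0-\frac1L\nabla F(z_0)\big)$. Starting from $z_1$, it then runs $M$ stages of Algorithm 1, each from the output of the previous one.

**Theorem 1.** *Under Assumptions 1–4, the method returns a feasible point $z=(x,y)$ with*

$$
f(x)-f(x^*)\le F(z)-F(z^*)\le\varepsilon .
$$

*Its number of iterations is*

$$
6NM=O\Big(\big(\sqrt\kappa+\kappa^{\frac1{p+1}}\chi\big)M\Big).
$$

*Each iteration uses one gradient of $F$ and the following derivatives in $y$.*

*(a) If $Q_y=\mathbb R^n$ and $p=3$: one Hessian and $O(\log(1+L_y/\mu_y))$ gradients.*

*(b) For either kind of $Q_y$ and any $p\ge2$: the derivatives up to order $p$ at one point.*

*The implied constants are absolute. Since $N\le2\sqrt\kappa\,(1+\chi)$, the bound (2) holds in both cases.*

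*Proof.* We have $\operatorname{diam}S\le2R_y/N$ and

$$
N^{p+1}\ge2^{p+1}\kappa\chi^{p+1}=\frac{L_p(2R_y)^{p-1}}\nu ,
$$

so (5) holds at every iteration. Step 2 can therefore be carried out by Proposition 1 in case (a) and by Proposition 2 in case (b). In case (a), $\lambda\ge\nu\kappa=\mu_y/4$ gives $K\le1+4L_y/\mu_y$. This proves the stated cost of an iteration.

Next, $\theta^2L\le\mu_x$ and $\theta^2\lambda=\nu$, so Proposition 4 gives $V(z,z^*)\le2\Delta(z)$ on $Z$. By Proposition 3, each stage at least halves $\Delta$.

Finally, $z_1$ minimizes over $Z$ the upper model $F(z_0)+\langle\nabla F(z_0),z-z_0\rangle+\frac L2\|z-z_0\|^2$ of $F$. Comparing with $z=z^*$ and using convexity gives $\Delta(z_1)\le\frac L2(R_x^2+R_y^2)$. Hence $M$ stages suffice. $\square$

In case (a), $S$ is a ball, and step 2 only minimizes convex quadratics over it. The logarithmic factor written out for this case in [1] is a product of three logarithms, at least two of which grow as $\varepsilon\to0$. Ours is $M\log(1+L_y/\mu_y)$, in which only $M$ depends on $\varepsilon$.

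**Remark 1 (the meaning of $\mu_x$).** The theorems of [1] call $F$ strongly convex in $x$, and their proofs apply a result on $\mu_x$-strongly convex functions to $f$. This is Assumption 3. It holds, for example, if $F-\frac{\mu_x}2\|x\|^2$ is jointly convex.

It cannot be replaced by strong convexity of each $F(\cdot,y)$. Let $m=n$, let $Q_x$ be the unit ball, let $Q_y$ be $\mathbb R^n$ or the unit ball, and take

$$
F(x,y)=\psi(x)+\tfrac12\|x-y\|^2,
$$

where $\psi$ is convex with a $1$-Lipschitz gradient. This function is jointly convex and $1$-strongly convex in each variable separately. With $z_0=0$, we may take $L=3$ and $L_y=L_p=R_x=R_y=1$. But $f=\psi$, and the derivatives in $y$ carry no information about $\psi$. So (2) would allow every such $\psi$ to be minimized over the ball with polylogarithmically many gradients. In sufficiently high dimension, any deterministic method needs $\Omega(\varepsilon^{-1/2})$ gradients for this class [16].

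Bounding the dimension does not help the method of [1]. For $\psi=4\varepsilon\|x\|^2$ and $\|x_0\|=1$, all gradients of $f$ are $O(\varepsilon)$. A fast gradient method with step size $O(1)$, restarted every $O(1)$ steps, then needs $\Omega(1/\varepsilon)$ steps to reach $\|x\|\le\frac12$, even with exact inner solutions.

**Remark 2 (comparison with the fast gradient method).** Suppose that $F-\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2$ is jointly convex, as in [9]. Then the inequalities of Proposition 4 hold with $\nu=\mu_y$. The same proof with $N=\lceil\sqrt\kappa+2\chi\rceil$ gives the additive bound $\tilde O(\sqrt\kappa+\chi)$. For $\mu_x\ge\mu_y$, the fast gradient method in the joint variable has the bound $\tilde O(\sqrt{L/\mu_y})$. The mixed-oracle bound is thus no worse, up to logarithms, whenever $\chi\le\sqrt{L/\mu_y}$.

## Conclusion

Both complexity bounds of [1] follow from one accelerated loop. Smoothness of higher order enters only through condition (5), and the two cases differ only in how an admissible point is found.

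Proposition 1 allows any convex compact set $S$. Part (a) of Theorem 1 therefore also holds for compact $Q_y$, provided Assumption 4 holds on all of $\mathbb R^n$. This extension was proposed in the conclusion of [1].

We do not claim that the bounds are optimal. For a single group of variables, more elaborate acceleration improves the exponent $1/(p+1)$ to $2/(3p+1)$; see [8] and the references there. It would be interesting to reach that exponent for problem (1) by an equally short argument.
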